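# Can Gradient Methods Find Degenerate Local Minimax Points?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Netrapalli and Jordan introduced local minimax points and identified them with the stable points of two-timescale gradient descent ascent (GDA), apart from a set of degenerate points. Later work has narrowed this exception. The best current guarantees still require an invertible Hessian and a linear bound on the max-player's response.

We show that the exception disappears when vanishing Gaussian noise is added to the ascent step. For every $C^2$ payoff, each stable point of the resulting flow is a local minimax point. For analytic payoffs, the stable points are exactly the local minimax points at which both players' optima are strict, however degenerate the Hessian. We also give a deterministic first-order method that converges only to local minimax points. On analytic payoffs it converges from every initialization whenever such a point exists, and we prove that no method can do this for all smooth payoffs.

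## 1 Introduction

Adversarial training and generative adversarial networks lead to problems $\min_x\max_y f(x,y)$ that are neither convex in $x$ nor concave in $y$. Jin, Netrapalli and Jordan (2020) proposed *local minimax points* as the solution concept for such sequential games. Their main theorem concerns GDA when the max-player moves infinitely faster than the min-player. Wherever $\nabla^2_{yy}f$ is invertible, its strictly linearly stable points are the points that satisfy the second-order sufficient condition for local minimaxity.

When $\nabla^2_{yy}f$ is singular, the correspondence fails in both directions. GDA can be attracted to points that are not local minimax, and repelled by points that are. Chae, Kim and Kim (2023) therefore asked for a first-order method that converges only to local minimax points. The strongest answer we know, due to Hu and Simchi-Levi (2026), treats *calm* points with an invertible full Hessian.

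Minimization needs no such restriction: the stable equilibria of an analytic gradient flow are precisely the local minima (Absil and Kurdyka, 2006). This leads us to ask:

> **Can gradient methods single out local minimax points without any assumption on the Hessian?**

### 1.1 Our contributions

- We exhibit a polynomial with a local minimax point that no continuous time-invariant method seeking stationary points can make asymptotically stable (Section 3.1).
- We prove that noisy two-timescale GDA satisfies the inclusions of Jin et al. with a larger set on the left and no degenerate set on the right. For analytic payoffs we determine its stable points exactly (Sections 3.2 and 3.3).
- We remove the nondegeneracy assumption from the local and global convergence guarantees of Hu and Simchi-Levi, in their oracle model. We also relax calmness to any prescribed bound on the response radius, which is no restriction for analytic payoffs. For smooth payoffs we show that some such bound is necessary (Section 4).

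### 1.2 Related work

**Local minimax points:** Zhang, Poupart and Yu (2022) and Ma et al. (2023) refined the optimality conditions, and the latter introduced calmness. Fiez and Ratliff (2020) and Li et al. (2022) quantified the timescale ratio needed when $\nabla^2_{yy}f$ is invertible. Chae et al. (2024) and Kim and Kim (2024) allowed a singular $\nabla^2_{yy}f$ by using extragradient methods. Their local stability theorems assume an invertible full Hessian and certify only second-order necessary conditions.

The closest work is that of Hu and Simchi-Levi (2026), who combine gradient steps, function comparisons and restarts. Their method converges locally to every nondegenerate calm local minimax point. It converges globally if a calm local minimax point exists and all stationary points are nondegenerate. In both cases the convergence is eventually geometric.

**Langevin dynamics:** Logarithmic cooling comes from simulated annealing (Geman and Hwang, 1986; Holley, Kusuoka and Stroock, 1989). There the cooling constant is large, to make the search global. Here it is small, to keep the search local. In games, Langevin noise has been used to compute mixed equilibria (Hsieh, Liu and Cevher, 2019; Ma and Ying, 2022). Our analysis borrows the use of time-averaged Fisher information from Balasubramanian et al. (2022), and its combination with a local Poincaré inequality from Cheng et al. (2023). For the min-player we use the Moreau envelope argument of Davis and Drusvyatskiy (2019), which Jin et al. adapted to approximate max-oracles.

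**Topological obstructions:** The argument of Section 3.1 follows the idea of Brockett's (1983) obstruction to feedback stabilization. Soleymani et al. (2026) give a different, global obstruction for first-order Nash equilibria.

## 2 Preliminaries

**Notation.** Throughout, $f:\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R$ is $C^2$, $z=(x,y)$ and $d=d_1+d_2$. Given a point $z^\star$, we write
$$N_r=\{z:\|x-x^\star\|\le r,\ \|y-y^\star\|\le r\},\qquad g_r(x)=\max_{\|y-y^\star\|\le r}f(x,y).$$
By Danskin's theorem, the subdifferential $\partial g_r(x)$ is the convex hull of the vectors $\nabla_xf(x,y)$ over the maximizers $y$. We call $x$ *critical* for $g_r$ if $0\in\partial g_r(x)$. A stationary point of $f$ is *nondegenerate* if $\nabla^2f$ is invertible there.

### 2.1 Local minimax points

**Definition 1** (Jin et al.). A point $z^\star$ is a **local minimax point** if there is a function $h$, with $h(\delta)\to0$ as $\delta\to0$, such that for all small $\delta>0$ and all $(x,y)\in N_\delta$,
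$$f(x^\star,y)\le f(z^\star)\le g_{h(\delta)}(x).$$
It is **calm** if one can take $h(\delta)=M\delta$ for a constant $M$.

**Lemma 2** (Jin et al., Lemma 16 and Proposition 18). *A point $z^\star$ is local minimax if and only if $y^\star$ is a local maximum of $f(x^\star,\cdot)$ and $x^\star$ is a local minimum of $g_r$ for all small $r$. Every such point is stationary.*

We write $\mathsf{LocalMinimax}$ for the set of all these points and distinguish three subsets.

**Definition 3.** A local minimax point is

- **proper** if the local maximum and the local minima in Lemma 2 are strict;
- **regular** if $y^\star$ is an isolated critical point of $f(x^\star,\cdot)$, and $x^\star$ is an isolated critical point of $g_r$ for all small $r$;
- **strict**, in the terminology of Jin et al., if $\nabla^2_{yy}f\prec0$ and $\nabla^2_{xx}f-\nabla^2_{xy}f(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f\succ0$.

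We have $\mathsf{Strict}\subset\mathsf{Regular}$ by the implicit function theorem. We also have $\mathsf{Regular}\subset\mathsf{Proper}$, because a non-strict local extremum is a limit of other critical points.

### 2.2 Stable points of GDA

The $\gamma$-GDA flow is $\dot x=-\gamma^{-1}\nabla_xf$, $\dot y=\nabla_yf$. Let $\underline{\infty\text{-}\mathsf{GDA}}$ and $\overline{\infty\text{-}\mathsf{GDA}}$ be the lower and upper limits, as $\gamma\to\infty$, of its set of strictly linearly stable points. The result we improve is the following.

**Theorem 4** (Jin et al., Theorem 28).
$$\mathsf{Strict}\subset\underline{\infty\text{-}\mathsf{GDA}}\subset\overline{\infty\text{-}\mathsf{GDA}}\subset\mathsf{Strict}\cup\{z:\nabla f(z)=0,\ \det\nabla^2_{yy}f(z)=0\}.$$

## 3 Main Results

Section 3.1 explains why the dynamics must change if the exception in Theorem 4 is to be removed. Section 3.2 introduces noisy GDA, and Section 3.3 describes its stable points.

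### 3.1 Limits of deterministic dynamics

The last set in Theorem 4 cannot be replaced by $\mathsf{LocalMinimax}$. For $f=x^2/2+xy+y^4$, the Jacobian of the flow at the origin has trace $-1/\gamma$ and determinant $1/\gamma$. The origin is thus stable for every $\gamma$, although $y=0$ minimizes $f(0,\cdot)$. Hu and Simchi-Levi use a similar example.

In the other direction, consider
$$f_1=-x^2+xy^3-y^8,\qquad f_2=(x_2-x_1y)^2-y^4+x_1^5.$$
The origin is a proper local minimax point of both.

- For $f_1$, the response $y=\operatorname{sign}(x)|x|^{1/4}$ yields the value $|x|^{7/4}-2x^2$. The origin is not calm, and it is linearly unstable for every $\gamma$.
- For $f_2$, one of the responses $y=\pm x_1/\sqrt2$ yields at least $x_2^2+x_1^4/4+x_1^5$.

The second example defeats a whole class of methods.

**Proposition 5.** *For $s\ge0$, let $w_s:\mathbb R^m\to\mathbb R^m$ be the update map of a method applied to $f_2+sx_1$. Suppose that $w_s(v)$ is jointly continuous in $(s,v)$, and that $w_s$ has a fixed point only if $f_2+sx_1$ has a stationary point. Then $w_0$ has no asymptotically stable fixed point.*

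The state may include memory and auxiliary variables. The proposition covers GDA, extragradient and optimistic GDA with any fixed positive step sizes.

### 3.2 Noisy GDA

Jin et al. suggest interpreting $\infty$-GDA as GDA with a growing timescale ratio. We let the ratio at time $t$ equal $t$, and add noise for the max-player only:
$$dx_t=-\frac1t\nabla_xf(z_t)\,dt,\qquad dy_t=\nabla_yf(z_t)\,dt+\sqrt{2\tau_t}\,dW_t,\qquad\tau_t=\frac{c}{\lfloor\log t\rfloor}.\tag{1}$$
Here $W$ is a standard Brownian motion and $c>0$. The flow starts at time $\gamma=e^n$ for an integer $n\ge1$, so $\gamma$ is the initial ratio.

Linear stability depends only on the Hessian, so it cannot describe degenerate optima. We use asymptotic stability instead, disregarding brief excursions caused by the noise. The min-player's clock is $u=\log(t/\gamma)$. On this clock, the time spent outside $N_\epsilon$ is
$$T_\epsilon=\int_\gamma^\infty\mathbf 1\{z_t\notin N_\epsilon\}\,\frac{dt}t,$$
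with $T_\epsilon=\infty$ if the solution explodes.

**Definition 6.** A point $z^\star$ belongs to $\mathsf{Stable}(c,R)$ if for every $\epsilon>0$ there is $\delta>0$ such that, for each starting point in $N_\delta$, the following hold as $\gamma\to\infty$.

1. *Confinement:* $\mathbb P(z_t\in N_R\text{ for all }t\ge\gamma)\to1$.
2. *Lyapunov stability:* $T_\epsilon\to0$ in probability.
3. *Attraction:* for every $\epsilon'>0$ there is $M<\infty$ with $\mathbb P(T_{\epsilon'}\le M)\to1$.

As in Theorem 4, we pass to lower and upper limits:
$$\underline{\infty\text{-}\mathsf{NGDA}}=\bigcap_{R>0}\liminf_{c\to0}\mathsf{Stable}(c,R),\qquad\overline{\infty\text{-}\mathsf{NGDA}}=\bigcap_{R>0}\limsup_{c\to0}\mathsf{Stable}(c,R).$$

### 3.3 Relation to local minimax points

**Theorem 7** (Stable points of noisy GDA). *For every $C^2$ function $f$,*
$$\mathsf{Strict}\subset\mathsf{Regular}\subset\underline{\infty\text{-}\mathsf{NGDA}}\subset\overline{\infty\text{-}\mathsf{NGDA}}\subset\mathsf{LocalMinimax}.$$
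*In fact, $\mathsf{Stable}(c,R)\subset\mathsf{LocalMinimax}$ for all $c,R>0$. If $f$ is real-analytic, then*
$$\underline{\infty\text{-}\mathsf{NGDA}}=\overline{\infty\text{-}\mathsf{NGDA}}=\mathsf{Proper}.$$
*Finally, suppose $z^\star$ is regular and $c$ is small. From every starting point close enough to $z^\star$, with probability tending to one as $\gamma\to\infty$,*
$$x_t\to x^\star\quad\text{and}\quad\frac1t\int_\gamma^t\|y_s-y^\star\|\,ds\to0\qquad(t\to\infty).$$

All three examples of Section 3.1 are now classified correctly. The origin is unstable for $x^2/2+xy+y^4$, and stable for $f_1$ and $f_2$.

The idea is as follows. Near a degenerate point, $f(x,\cdot)$ may have several local maxima, and gradient ascent may follow an inferior one. Before $x$ moves appreciably, the noise carries $y$ over barriers much lower than $c$, but not over barriers much higher than $c$. The max-player therefore behaves like a max-oracle on a small ball, and the min-player descends the function $g_r$ of Lemma 2. The proof is in Appendix B.

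## 4 Global Convergence with a First-Order Oracle

Theorem 7 is local, and noisy GDA does not stabilize non-proper points such as the origin of $f=xy$. We now adopt the model of Hu and Simchi-Levi, in which a method may query $(f,\nabla f)$ anywhere and may restart.

Fix a nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(\delta)\to0$ as $\delta\to0$. Call a point **$\omega$-local minimax** if Definition 1 holds with $h=\omega$.

Our method is a covering search in the tradition of Lipschitz global optimization (Evtushenko, 1971). From Hu and Simchi-Levi we take the use of successive trials whose scale is set by the initial gradient.

> **Algorithm 1** (Covering search with restarts).
> **Input:** $z_0$ and $\omega$. Set $\alpha=\|\nabla f(z_0)\|$, or $\alpha=1$ if this is zero.
>
> For trials $j=1,2,\dots$, begin with a list containing the closed cube with center $z_0$ and half-side $j\alpha$. For levels $k=1,2,\dots$:
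>
> 1. Replace each cube, in its place in the list, by its $2^d$ half-size subcubes.
> 2. Delete the cubes that fail the test below.
> 3. If the list is empty, go to trial $j+1$. Otherwise output the center of the first cube as the next iterate.

Consider a cube with center $z=(x,y)$ and diameter $s$. If $s>1$, it passes the test. Otherwise it must satisfy $\|\nabla f(z)\|\le js$. When $s\le1$ and $k=2^m$ for an integer $m\ge1$, it must also satisfy
$$\max_{\|v\|\le1/j}f(x,y+v)-\theta\ \le\ f(z)\ \le\ \min_{\|u\|\le1/j}\ \max_{\|v\|\le\omega(\|u\|)}f(x+u,y+v)+\theta.\tag{2}$$
Here $\theta=j(s+1/m)$, and $u,v$ range over vectors with coordinates in $m^{-1}\mathbb Z$.

**Theorem 8.** *For every $C^2$ function $f$, Algorithm 1 has the following properties.*

*(a) From every $z_0$, the iterates converge if and only if $f$ has an $\omega$-local minimax point. The limit is then such a point.*

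*(b) Let $z^\star$ be $\omega$-local minimax and let $\epsilon>0$. From every nonstationary $z_0$ close enough to $z^\star$, all cubes lie within distance $\epsilon$ of $z^\star$. In particular, if $z^\star$ is isolated among local minimax points, the iterates converge to it from all nearby nonstationary points.*

*(c) Suppose the iterates converge and all stationary points in the initial cube of the last trial are nondegenerate. Then, for some $C$, the latest iterate after $N$ oracle calls is within $Ce^{-N/C}$ of the limit.*

**Corollary 9.** *Let $\omega(\delta)=1/\log(e+1/\delta)$, with $\omega(0)=0$. Every calm local minimax point is $\omega$-local minimax, and so is every local minimax point of a real-analytic function. Hence, for analytic $f$, Algorithm 1 converges to a local minimax point from every initialization whenever one exists.*

Under the hypotheses of Theorems 5.1 and 5.2 of Hu and Simchi-Levi, this gives geometric convergence to a local minimax point, deterministically. Convergence persists for degenerate, non-isolated and non-calm points. For smooth payoffs, the restriction on the response radius cannot be dropped.

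**Proposition 10.** *Consider any method, possibly randomized, that makes finitely many queries per iteration, each returning all derivatives of $f$ at a point. Fix its initialization. There is a $C^\infty$ function on $\mathbb R^2$, with bounded derivatives of every order and exactly one local minimax point, such that the method does not converge almost surely to that point.*

## 5 Conclusions

Noise in the ascent step removes the degenerate exception from the theorem of Jin et al. and gives an exact description of the stable points for analytic payoffs. In the oracle model, global convergence to a local minimax point is achievable for all analytic payoffs that have one, but not for all smooth payoffs that have one.

These results do not address efficiency. Like Theorem 4, Theorem 7 concerns a flow and its stable points. It does not assert almost-sure avoidance of every other point, which fails even for gradient descent on $x^3$. The cost of Algorithm 1 is exponential in the dimension, so it is not a practical substitute for the method of Hu and Simchi-Levi.

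## A Proofs for Section 3.1

We use the following theorem of Horn (1970). Let $S_0\subset S_1\subset S_2$ be convex subsets of $\mathbb R^m$, with $S_0,S_2$ compact and $S_1$ open. Let $w$ be continuous. If $w^i(S_1)\subset S_2$ for $1\le i\le k$ and $w^k(S_1)\cup w^{k+1}(S_1)\subset S_0$, then $w$ has a fixed point.

*Proof of Proposition 5.* Suppose $v^\star$ is an asymptotically stable fixed point of $w_0$. Take balls $S_0\subset S_1\subset S_2$ centered at $v^\star$, with $S_1$ so small that orbits from $\overline{S_1}$ stay in the interior of $S_2$ and converge to $v^\star$. By stability and compactness, this convergence is uniform. So for some $k$, both $w_0^k$ and $w_0^{k+1}$ map $\overline{S_1}$ into the interior of $S_0$.

By continuity, Horn's hypotheses hold for $w_s$ when $s>0$ is small, and $w_s$ has a fixed point. However,
$$(\partial_{x_1}+y\,\partial_{x_2})(f_2+sx_1)=5x_1^4+s>0,$$
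so $f_2+sx_1$ has no stationary point. This is a contradiction. ∎

## B Proofs for Section 3.3

Assume $z^\star=0$ and $f(0)=0$, and fix $c$ and $R$. Definition 6 depends only on $f$ near $N_R$. We may therefore cut $f$ off outside $N_{R+1}$ and extend it periodically in $y$ with a large period. Then $f$, $\nabla f$ and $\nabla^2f$ are bounded. Let $\ell>0$ bound $\|\nabla^2f\|$.

Constants $C$ may depend on the fixed parameters, but not on time, $\gamma$ or the starting point. The *duration* of a set of times is its measure under $du=dt/t$. Note that $dx/du=-\nabla_xf$.

Call $r\in(0,R]$ *admissible* if $|f(x,y)-f(x,y')|\le c/4$ whenever $(x,y),(x,y')\in N_r$. All small $r$ are admissible. Given such an $r$, put $g=g_r$. For $a>0$, call a time $t$ **$a$-good** if
$$z_t\in N_r\quad\text{and}\quad f(z_t)\ge g(x_t)-a.$$
Let $B_a$ be the duration of the times at which $z_t\in N_r$ but $t$ is not $a$-good.

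### B.1 Two lemmas

**Lemma 11.** *For every admissible $r$ and every $a>0$,*
$$\mathbb EB_a\le C\sum_{k\ge n}\big(k^{d_2}e^{-ak/c}+k^2e^{-k/4}\big).$$
*In particular, $\mathbb EB_a$ is finite and tends to zero as $\gamma=e^n\to\infty$.*

*Proof.* On $[e^k,e^{k+1})$ the temperature is $\tau=c/k$. Divide this interval into blocks of equal length $L\in[e^{k/2},2e^{k/2}]$. Condition on the past at the start of a block, and let $(\bar x,\bar y)$ be the state at that time. Throughout the block, $\|x_t-\bar x\|\le Ce^{-k/2}$. Put
$$\Omega=\{y:\|y\|\le r\},\qquad w(y)=\exp\big((f(\bar x,y)-g(\bar x))/\tau\big).$$
The block contributes to $B_a$ only if $\|\bar x\|\le r+Ce^{-k/2}$. In that case admissibility gives $C^{-1}e^{-k/4}\le w\le1$ on $\Omega$. At every time counted by $B_a$, the point $y_t$ lies in
$$E=\{y\in\Omega:w(y)\le Ce^{-ak/c}\}.$$

*Freezing $x$.* Let $dY_s=\nabla_yf(\bar x,Y_s)\,ds+\sqrt{2\tau}\,dW_s$ with $Y_0=\bar y$. By Girsanov's theorem, the relative entropy of the law of $y$ on the block with respect to that of $Y$ is at most
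$$\frac{\ell^2}{4\tau}\,L\,(Ce^{-k/2})^2\le Cke^{-k/2}.$$
By Pinsker's inequality, the two laws differ by at most $C\sqrt k\,e^{-k/4}$ in total variation.

*Entropy dissipation.* View $Y$ on the torus. Let $\mu_s$ be its law and $\pi\propto w$ its invariant law. Let $\nu$ be the law of $\bar y+\sqrt{2\tau}W_1$ on the torus. Girsanov's theorem gives $\mathrm{KL}(\mu_1\|\nu)\le Ck$. The density of $\nu$ is at most $Ck^{d_2/2}$ and that of $\pi$ is at least $e^{-Ck}$, so $\mathrm{KL}(\mu_1\|\pi)\le Ck$.

Write the density of $\mu_s$ as $\psi_s^2w$. Its Fisher information relative to $\pi$ is $I_s=4\int\|\nabla\psi_s\|^2w$. The de Bruijn identity $\frac d{ds}\mathrm{KL}(\mu_s\|\pi)=-\tau I_s$ (Bakry et al., 2014, Section 5.2) gives
$$\int_1^LI_s\,ds\le Ck^2.\tag{3}$$

*Local equilibrium.* Let $\bar\psi_s$ be the Lebesgue average of $\psi_s$ over $\Omega$. The Poincaré inequality on the ball and the lower bound on $w$ give
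$$D_s:=\int_\Omega(\psi_s-\bar\psi_s)^2\le Ce^{k/4}I_s.$$
Since $w\le1$ on $\Omega$ and $\mu_s(\Omega)\le1$, we have $\bar\psi_s^2\int_\Omega w\le2+2D_s$. Also $\int_\Omega w\ge C^{-1}k^{-d_2}$, because $w\ge C^{-1}$ within distance $1/k$ of a maximizer. Hence $\bar\psi_s^2\le Ck^{d_2}(1+D_s)$, and
$$\mu_s(E)\le2\bar\psi_s^2\int_Ew+2D_s\le Ck^{d_2}e^{-ak/c}+Ce^{k/4}I_s.$$

Average over $s$ using (3). Add $1/L$ for the first unit of time, and add the total variation error. The expected fraction of the block counted by $B_a$ is then at most $C(k^{d_2}e^{-ak/c}+k^2e^{-k/4})$. The interval $[e^k,e^{k+1})$ has length less than $2e^k$, and $1/t\le e^{-k}$ on it. Summing over blocks and over $k$ proves the lemma. ∎

The function $g$ is Lipschitz and $\ell$-weakly convex. Define its Moreau envelope
$$G(x)=\min_{x'}\{g(x')+\ell\|x'-x\|^2\},$$
and let $\hat x$ be the minimizer. We use the standard facts that $G\le g$ and that $G$ is $C^1$, with bounded gradient $\nabla G(x)=2\ell(x-\hat x)$. Moreover, $G$ and $g$ have the same critical points and agree at them (see Davis and Drusvyatskiy, 2019).

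**Lemma 12.** *At every $a$-good time, for all $x'$,*
$$\langle\nabla_xf(z_t),x'-x_t\rangle\le g(x')-g(x_t)+a+\tfrac\ell2\|x'-x_t\|^2,\tag{4}$$
$$\frac d{du}G(x_t)\le2\ell a-\tfrac14\|\nabla G(x_t)\|^2.\tag{5}$$
*At all times, $\frac d{du}G(x_t)\le C$.*

*Proof.* Inequality (4) follows from $g(x')\ge f(x',y_t)$, Taylor's theorem and $f(z_t)\ge g(x_t)-a$. For $x'=\hat x_t$ we have $g(x')-g(x_t)\le-\ell\|x'-x_t\|^2$, and multiplying (4) by $2\ell$ gives (5). The last claim holds because $\nabla G$ and $\nabla f$ are bounded. ∎

### B.2 Proof of Theorem 7

**Step 1: stable points are local minimax.** Let $0\in\mathsf{Stable}(c,R)$ and let $r$ be admissible. Take $\delta$ from Definition 6 with $\epsilon=r$, and start at $(x_0,0)$ with $\|x_0\|\le\delta$. The times that are not $a$-good have duration $A_a=T_r+B_a$. By Lemma 11 and Lyapunov stability, $A_a\to0$ in probability.

Fix $\epsilon'>0$ and take $M$ from the attraction condition. For large $\gamma$, with positive probability $T_{\epsilon'}+A_a<\infty$, and then some $a$-good time has $z_t\in N_{\epsilon'}$. Thus $N_{\epsilon'}$ contains a point with $f(x,y)\ge g(x)-a$. Letting $a,\epsilon'\to0$ gives $g(0)=f(0)$, so $0$ is a local maximum of $f(0,\cdot)$.

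With probability tending to one, the path visits $N_{\epsilon'}$ at some $u\le M+1$. Integrating Lemma 12 up to that time gives
$$\min_{\|x\|\le\epsilon'}G(x)\le G(x_0)+2\ell a(M+1)+CA_a.$$
Let $\gamma\to\infty$, then $a\to0$, then $\epsilon'\to0$. We obtain $G(0)\le G(x_0)$ whenever $\|x_0\|\le\delta$. Hence $0$ is critical for $G$, and
$$g(x_0)\ge G(x_0)\ge G(0)=g(0).$$
This holds for every admissible $r$, so the origin is local minimax by Lemma 2.

We also show that $g$ has no critical point $x_0$ with $0<\|x_0\|\le\delta$. At such a point, weak convexity gives $g(x)\ge g(x_0)-\frac\ell2\|x-x_0\|^2$ for all $x$. Start the flow at $(x_0,0)$. By (4), at $a$-good times
$$\frac d{du}\|x_t-x_0\|^2\le2\ell\|x_t-x_0\|^2+2a.$$
On the confinement event, the derivative is at most $C$ at all other times. Take $M$ corresponding to $\epsilon'=\|x_0\|/2$. For $u\le M+1$, Grönwall's inequality gives
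$$\|x_t-x_0\|^2\le\big(2a(M+1)+CA_a\big)e^{2\ell(M+1)}.$$
For small $a$, this forces $T_{\epsilon'}\ge M+1$ with probability tending to one, contradicting attraction. So $0$ is an isolated critical point of $g_r$, and therefore a strict local minimum.

**Step 2: regular points are stable.** Let the origin be regular and put $V(y)=-f(0,y)$. Since $\mathsf{Stable}(c,R)$ increases with $R$, we may assume that $V>0$ and $\nabla V\ne0$ on $0<\|y\|\le R$. Let $b=\min_{\|y\|=R}V(y)$ and fix any $c\le b/8$.

Given $\epsilon$, choose an admissible $r<\min(\epsilon,R)$ for which $0$ is a local minimum and an isolated critical point of $g=g_r$. For small $x$ we have $G(x)\ge g(\hat x)\ge0=G(0)$, so $G$ has the same two properties. Set
$$\kappa=\tfrac14\min_{r\le\|y\|\le R}V(y)\in(0,b/4].$$
Choose $\rho\in(0,r]$ so small that:

- $G>0$ and $\nabla G\ne0$ on $0<\|x\|\le\rho$;
- $\langle\nabla V(y),\nabla_yf(x,y)\rangle\le-\frac34\|\nabla V(y)\|^2$ whenever $\|x\|\le\rho$, $\|y\|\le R$ and $V(y)\ge\kappa$.

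Let $\eta_0=\frac12\min_{\|x\|=\rho}G(x)$. Choose $\delta<\rho$ such that $G(x)\le\eta_0$ and $V(y)\le\kappa$ on $N_\delta$. Start in $N_\delta$, and let $\sigma$ be the first time at which $\|x_t\|=\rho$ or $\|y_t\|=R$.

*The max-player.* Put $\lambda=(\log t)/(4c)$ and $U(t,y)=e^{\lambda V(y)}=t^{V(y)/(4c)}$. Note that $\lambda\tau_t\le1/2$. For $\mathcal L=\partial_t+\langle\nabla_yf,\nabla_y\rangle+\tau_t\Delta_y$,
$$\frac{\mathcal LU}U=\frac V{4ct}+\lambda\langle\nabla V,\nabla_yf\rangle+\lambda^2\tau_t\|\nabla V\|^2+\lambda\tau_t\Delta V.$$
Before time $\sigma$, where $V\ge\kappa$, this is at most $C-\lambda\|\nabla V\|^2/4$, which is at most $-1$ for large $t$. Where $V<\kappa$, it is at most $C\log t$. So for large $\gamma$,
$$\mathcal LU\le-U+Ct^{\kappa/(4c)}\log t.$$
Let $Z_t=t^{-1-\kappa/(2c)}U(t,y_t)$. Itô's formula and Fatou's lemma give
$$\mathbb E[Z_\sigma;\sigma<\infty]+\mathbb E\int_\gamma^\sigma Z_t\,dt\le\gamma^{-1}+C\int_\gamma^\infty t^{-1-\kappa/(4c)}\log t\,dt\longrightarrow0.\tag{6}$$
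If $\|y_\sigma\|=R$, then $Z_\sigma\ge1$, because $b\ge4c+2\kappa$. This type of exit therefore has probability tending to zero.

If $r<\|y_t\|\le R$, then $Z_t\ge1/t$. Let $A'_a$ be the duration of the times before $\sigma$ that are not $a$-good. By (6) and Lemma 11, $\mathbb EA'_a$ is finite for all $a>0$ once $\gamma$ is large, and it tends to zero for each $a$.

*The min-player.* For $0<\eta\le\eta_0$, let $m_\eta>0$ be the minimum of $\|\nabla G\|^2$ on $\{\|x\|\le\rho,\ G\ge\eta\}$. Let $a\le m_\eta/(16\ell)$. By (5), $G$ decreases at rate at least $m_\eta/8$ at $a$-good times with $G>\eta$. Hence, for finite $t\le\sigma$,
$$(G(x_t)-\eta)_++\frac{m_\eta}8\int_\gamma^t\mathbf 1\{G(x_s)>\eta\}\frac{ds}s\le\eta_0-\eta+CA'_a.\tag{7}$$
With $\eta=\eta_0$, an exit through $\|x\|=\rho$ requires $CA'_a\ge\eta_0$. Thus $\mathbb P(\sigma=\infty)\to1$, which gives confinement. On this event $T_\epsilon\le A'_a$, which gives Lyapunov stability.

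Now fix $\epsilon'>0$. By compactness, for small $\eta$ and $a$ the conditions
$$\|x\|\le\rho,\quad G(x)\le\eta,\quad\|y\|\le r,\quad f(x,y)\ge g(x)-a$$
imply $(x,y)\in N_{\epsilon'}$. Choose such values with $\eta\le\eta_0$ and $a\le m_\eta/(16\ell)$. On $\{\sigma=\infty\}$, inequality (7) yields
$$T_{\epsilon'}\le A'_a+8(\eta_0+CA'_a)/m_\eta.$$
This proves attraction, so $\mathsf{Regular}\subset\underline{\infty\text{-}\mathsf{NGDA}}$.

The same bound shows that, almost surely on $\{\sigma=\infty\}$, every $T_{\epsilon'}$ is finite. Since $x$ is Lipschitz in $u$, it follows that $x_t\to0$. Dominated convergence gives $t^{-1}\int_\gamma^t\mathbf 1\{z_s\notin N_{\epsilon'}\}\,ds\to0$. As $\|y_s\|\le R$, this proves the last assertion of the theorem.

**Step 3: for analytic $f$, proper points are regular.** We use the nonsmooth Łojasiewicz inequality (Bolte et al., 2007, Theorem 3.1). It implies that, near a critical point of a continuous subanalytic function, all critical points have the same value. Both $f(0,\cdot)$ and $g_r$ are subanalytic near the origin. Their strict local extrema are therefore isolated critical points.

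**Step 4: for analytic $f$, stable points are proper.** Let $0\in\overline{\infty\text{-}\mathsf{NGDA}}$. By Step 1, it remains to show that the local maximum of $f(0,\cdot)$ at $0$ is strict.

Suppose it is not. The curve selection lemma gives an analytic arc $\varphi:[0,1]\to\{\|y\|\le1\}$ of local maximizers, with $\varphi(0)=0$ and $\varphi(1)\ne0$. In particular, $\nabla_yf(0,\varphi(\cdot))=0$. Take $R=\|\varphi(1)\|/3$ and a value $c$ with $0\in\mathsf{Stable}(c,R)$.

Let $K\ge1$ and $\epsilon'\le R$. Suppose $z_t\in N_{\epsilon'}$ at a time $t\ge K$, and let $P$ be the conditional law of the path on $[t,t+K]$. Let $Q$ be the law obtained by replacing the drift of $y_s$ with $K^{-1}\varphi'((s-t)/K)$. Under $Q$,
$$\mathbb E\|y_s-\varphi((s-t)/K)\|^2\le\epsilon'^2+2d_2K\tau_t,\qquad\|x_s\|\le\epsilon'+CK/t.$$
Girsanov's theorem gives, with $C$ independent of $K$ and $\epsilon'$,
$$\mathrm{KL}(Q\|P)\le C\big(K^{-1}+K\epsilon'^2+K^2\tau_t+K^3t^{-2}\big)\log t.$$
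Choose $K$ large and then $\epsilon'$ small, so that this is at most $\frac14\log t$ for all large $t$.

The event $F=\{\|y_{t+K}\|>R\}$ has $Q(F)\ge1/2$ for large $t$. The data-processing inequality gives $\mathrm{KL}(Q\|P)\ge Q(F)\log(1/P(F))-\log2$. Hence $P(F)\ge t^{-1/2}/4$.

Let $t_1$ be the first time in $N_{\epsilon'}$, and let $t_{i+1}$ be the first such time not before $t_i+K$. If $T_{\epsilon'}<\infty$, the intervals $[t_i,t_i+K]$ cover a set of infinite duration, so $\sum_i1/t_i=\infty$. For large $\gamma$, the conditional Borel–Cantelli lemma then shows that the path leaves $N_R$ almost surely on $\{T_{\epsilon'}<\infty\}$. Confinement and attraction cannot both hold, which is a contradiction.

Steps 2–4 give $\mathsf{Proper}\subset\underline{\infty\text{-}\mathsf{NGDA}}\subset\overline{\infty\text{-}\mathsf{NGDA}}\subset\mathsf{Proper}$ for analytic $f$. ∎

## C Proofs for Section 4

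*Proof of Theorem 8.* **(a)** Suppose every trial ends. For large $j$, the level-one cubes have diameter greater than one and pass the test. Trial $j$ then outputs a point at distance $j\alpha\sqrt d/2$ from $z_0$, so the iterates are unbounded.

Suppose instead that trial $j$ never ends. For each fixed $k$, the level-$k$ ancestor of the first cube can only move forward in the finite level-$k$ list. It is therefore eventually constant, and the iterates converge to a point $z^\infty$.

At levels $2^m$ with $m$ large, the iterates satisfy (2) with $\theta\to0$. Given $u$ and $v$ of norm at most $1/j$, round their coordinates toward zero onto $m^{-1}\mathbb Z$. Rounding does not increase norms. Letting $m\to\infty$ in (2), along a subsequence on which the maximizing responses converge, gives
$$f(x^\infty,y^\infty+v)\le f(z^\infty)\le\max_{\|v'\|\le\omega(\|u\|)}f(x^\infty+u,y^\infty+v').$$
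Since $\omega$ is nondecreasing, $z^\infty$ is $\omega$-local minimax.

Conversely, let $z^\star$ satisfy Definition 1 with $h=\omega$ for all $\delta\le\delta_0$. Let $\Lambda$ be a Lipschitz constant for both $f$ and $\nabla f$ on the ball of radius $3$ about $z^\star$. Fix an integer $j^\star\ge\max(1/\delta_0,2\Lambda\sqrt d)$. We claim that in any trial $j\ge j^\star$, every cube containing $z^\star$ passes the test.

We may assume $s\le1$. Since $z^\star$ is stationary, $\|\nabla f(z)\|\le\Lambda s\le js$. Moving the base point from $z^\star$ to $z$ changes each difference of values in (2) by at most $2\Lambda s$. Rounding a response toward zero costs at most $\Lambda\sqrt d/m$. These errors sum to at most $\theta$, which proves the claim.

The initial cube contains $z^\star$ once $j\alpha\ge\|z_0-z^\star\|$. Hence some trial with index
$$J\le\max\big(j^\star,\lceil\|z_0-z^\star\|/\alpha\rceil\big)$$
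never ends.

**(b)** All cubes lie in the cube with center $z_0$ and half-side
$$J\alpha\le(j^\star+1)\|\nabla f(z_0)\|+\|z_0-z^\star\|.$$
This tends to zero as $z_0\to z^\star$. The second claim follows from (a).

**(c)** The stationary points in the initial cube form a finite nonempty set $S$. By nondegeneracy and compactness, $\|\nabla f(z)\|\ge\mu\operatorname{dist}(z,S)$ on that cube for some $\mu>0$. A surviving cube of diameter $s\le1$ thus has its center within $Js/\mu$ of $S$.

It follows that the list has bounded length, and that the level-$k$ iterate is within $C2^{-k}$ of $z^\infty$. Test (2) uses $O((2m+1)^d)$ queries. The first $k$ levels therefore use
$$O\Big(k+\sum_{m\le\log_2k}(2m+1)^d\Big)=O(k)$$
queries, and the earlier trials use finitely many. This gives the stated rate. ∎

*Proof of Corollary 9.* For all $M,\beta>0$, we have $M\delta^\beta\le\omega(\delta)$ for small $\delta$. This covers calm points. For a local minimax point of an analytic $f$, define
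$$H(\delta)=\sup_{\|u\|\le\delta}\min\{\|v\|:\|v\|\le1,\ f(x^\star+u,y^\star+v)\ge f(z^\star)\}.$$
By Definition 1, $H$ is well defined for small $\delta$, tends to zero, and is a valid response radius. It is globally subanalytic. Such a function of one variable either vanishes near $0$ or is asymptotic to $M\delta^\beta$ with $\beta$ rational (van den Dries and Miller, 1996). Here $\beta>0$, so $H\le\omega$ near zero. ∎

*Proof of Proposition 10.* We use a diagonal argument of the kind introduced by Gold (1967). Let $\zeta(x)=\operatorname{sign}(x)e^{-1/x^2}$, with $\zeta(0)=0$, and let $a(x)=\zeta(x)\zeta(x-3)$. Let $\chi\ge0$ be a smooth bump supported in $(1,2)$ with maximum $1$. For sequences $p,q$ in $[0,1]$, put
$$\xi(x)=\sum_{i\ge1}\big[p_i\chi(2^ix)+q_i\chi(2^i(x-3))\big],\qquad f(x,y)=a(x)\arctan y-|a(x)|\xi(x).$$
The function $|a|$ vanishes to infinite order at $0$ and $3$. Each derivative of $\xi$ grows at most polynomially in the inverse distance to these points. So $f$ is smooth with bounded derivatives, and each oracle answer depends on at most one term of $p$ or $q$.

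We first find the local minimax points. Since $\partial_yf\ne0$ unless $x\in\{0,3\}$, any such point has $x^\star\in\{0,3\}$, where $f(x^\star,\cdot)=0$. The function $a$ changes sign there, so Lemma 2 excludes $y^\star\ne0$. For $y^\star=0$,
$$g_r(x)=|a(x)|(\arctan r-\xi(x)).$$
Thus $(0,0)$ is local minimax exactly when $p_i\to0$, and $(3,0)$ is local minimax exactly when $q_i\to0$.

Suppose the method succeeds almost surely on every instance with exactly one local minimax point. We construct instances $k=1,2,\dots$ in which $p$ is eventually $0$ and $q$ is eventually $1/k$. Begin with $p\equiv0$, $q\equiv1$ and $t_0=n_0=0$.

On instance $k$, the iterates converge almost surely to $(0,0)$. Hence there are $t_k>t_{k-1}$ and $n_k>n_{k-1}$ such that, with probability at least $1-2^{-k}$, we have $|x_{t_k}|<1$ and all queries up to iteration $t_k$ involve only indices $i\le n_k$. Form instance $k+1$ by setting $p_{n_k+1}=1$ and $q_i=1/(k+1)$ for all $i>n_k$.

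The termwise limit of these instances has $p_i\not\to0$ and $q_i\to0$. Its only local minimax point is therefore $(3,0)$. It agrees with instance $k$ on all indices up to $n_k$, so on it $\mathbb P(|x_{t_k}|<1)\ge1-2^{-k}$ for every $k$. By the Borel–Cantelli lemma, the iterates almost surely fail to converge to $(3,0)$. This is a contradiction. ∎
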